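# Limits of truncated pre-whitening in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

Residual curves in function-on-scalar regression are often pre-whitened with a covariance estimate made of the leading functional principal components and a multiple of the identity, the nugget. Chen, Goldsmith & Ogden (2016) combined this step with the group minimax concave penalty, and proved an oracle property for a fixed grid and a consistent covariance estimate. We let the number $D$ of grid points grow with the number $n$ of curves, at a fixed truncation level. Consider an orthogonal design and stationary periodic Gaussian errors of full rank whose constant component is retained. The estimator then loses asymptotic normality at $D\asymp\sqrt n$ and consistency at $D\asymp n$, as do the fixed points of the iterative algorithm, and we find the limit laws. From $D\asymp n$ on, no tuning parameter makes the one-step global minimizer select consistently when an effect is constant.

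With the retained components known, we also find the exact trade-off between worst-case variance relative to generalized and to ordinary least squares. It holds over all working covariances that depend on neither the discarded components nor the basis. Among those that are optimal in the first comparison, the best ratio in the second tends to $4/3$ as the first discarded eigenvalue grows relative to the noise. Adding that eigenvalue to the nugget attains the bound, whereas the usual nugget gives an unbounded ratio.

**Keywords:** functional principal components; group MCP; Kantorovich inequality; lower bounds; pre-whitening

## 1 Introduction

Generalized least squares (GLS) is the standard way to use within-curve correlation in a regression with functional responses. It needs an invertible covariance estimate. A common choice keeps enough functional principal components to reach a given proportion of variance explained (PVE) and adds a measurement error variance to the diagonal. A threshold such as 0.99 suggests that little is lost. This article determines how much can be lost.

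Our starting point is Chen et al. (2016), who used this construction to select predictors of reaching motions after stroke. In their simulations, with 100 curves on 25 grid points, iterated pre-whitening at a PVE of 0.99 did about as well as pre-whitening with the true covariance. Their theorems keep the grid fixed and assume a $\sqrt n$-consistent covariance estimate, which a fixed PVE does not in general supply. Many responses, such as daily activity profiles recorded every minute, have more grid points than curves. We ask how far the conclusions extend in that direction.

The model is

$$y_i(t_d)=\sum_{j=1}^p x_{ij}\beta_j(t_d)+\epsilon_i(t_d),\qquad \epsilon_i(t_d)=U_i(t_d)+e_{id},\qquad t_d=\frac{d-1/2}{D}, \tag{1}$$

for $i\le n$ and $d\le D$. Here $U_i$ is a continuous random curve and $e_{id}$ is measurement error. We write $\Sigma$ for the covariance matrix of $\epsilon_i$ on the grid.

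Reiss et al. (2010) applied GLS to such models, and the principal component estimate of $\Sigma$ follows Yao et al. (2005). It remains in use (Scheipl, 2026). The high-dimensional theory of Barber et al. (2017) and Fan & Reimherr (2017) does not involve whitening. Guarantees for whitened sparse regression use the full residual covariance or assume an accurate estimate (Chen & Banerjee, 2016; Perrot-Dockès et al., 2018).

Bounds on the loss from a misspecified covariance, relative to true GLS, are classical (Watson, 1955; Bloomfield & Watson, 1975). The closest comparison with ordinary least squares (OLS) is that of Bryan et al. (2024). For a working covariance that commutes with the true one, they characterize when it improves on OLS in determinant or trace for every design. They also recommend adding a multiple of the identity, a device familiar from Ledoit & Wolf (2004).

Low-rank approximations have known defects in other settings. Stein (2014) showed that low rank plus nugget can be a poor approximation for dense spatial data. Goldberg et al. (2017) showed, for a one-factor model and a fixed sample size, that eigenvector error distorts the minimum variance portfolio, whose weights are those of the GLS estimate of a constant. Lu et al. (2026) showed that regression on principal component scores misses effects outside the retained span.

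Our contribution has two parts. First, we show that truncated pre-whitening can lose effects *inside* the retained span, although the retained components are estimated consistently. For periodic errors under the conditions of Section 2.2, we locate the grid sizes at which normality, consistency and selection fail. Second, we prove a lower bound for all working covariances built from the retained components, and show that enlarging the nugget attains it. To our knowledge, the thresholds, the limit laws and the exact comparison with OLS are new.

Section 2 states the results. Section 3 evaluates the bounds, Section 4 treats non-periodic errors and Section 5 discusses limitations. All proofs are in the Supporting information.

## 2 Methodology

### 2.1 Estimation with a truncated covariance

Let $V$ be spanned by $K$ cubic $B$-splines with fixed knots, and let $\Phi$ be the $D\times K$ matrix of their values. Let $B$ be the matrix whose row $B_j$ holds the spline coefficients of $\beta_j$. Chen et al. (2016) minimize

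$$\frac12\sum_{i=1}^n (y_i-\Phi B^Tx_i)^T\hat\Sigma^{-1}(y_i-\Phi B^Tx_i)+nD\sum_{j=1}^p p_{\lambda,\gamma}(\|B_j\|). \tag{2}$$

The minimax concave penalty (MCP) of Zhang (2010) is $p_{\lambda,\gamma}(x)=\lambda x-x^2/(2\gamma)$ for $x\le\gamma\lambda$, and $\gamma\lambda^2/2$ otherwise.

To obtain $\hat\Sigma$, one averages the outer products of residual curves, applies a smoother $S_n$, and keeps the leading $L$ eigenpairs:

$$\hat\Sigma=\sum_{l=1}^L\hat\nu_l\hat\psi_l\hat\psi_l^T+\hat sI. \tag{3}$$

The *usual nugget* is $\hat s=\hat\sigma^2$, an estimate of the measurement error variance.

A stationary point of (2) is one at which all one-sided directional derivatives are non-negative. Every local minimizer is stationary. A *one-step solution* is a stationary point when $\hat\Sigma$ comes from OLS residuals. A *fixed point* of the iterative algorithm is a $\hat B$ that is stationary when $\hat\Sigma$ comes from the residuals of $\hat B$ itself.

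We identify vectors and matrices on the grid with step functions on $[0,1]$ and $[0,1]^2$, and kernels with integral operators. A matrix eigenvalue $\nu$ then corresponds to an operator eigenvalue $\nu/D$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $f\otimes g$ is the kernel $f(t)g(t')$.

### 2.2 Failure of the oracle properties on dense grids

We use the following conditions as $n\to\infty$.

1. $D=D_n\to\infty$ and the design matrix satisfies $X^TX=nI$. The quantities $p$, $K$, $\gamma$ and $\beta_j\in V$ are fixed.
2. The $U_i$ are independent copies of a centred Gaussian process with continuous paths. Its covariance operator $C$ is injective, with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and orthonormal eigenfunctions $\psi_l$. The $e_{id}$ are independent $N(0,\sigma^2)$ variables, independent of the $U_i$, with $\sigma>0$.
3. The $S_n$ are non-random linear maps on symmetric matrices, uniformly bounded for the Frobenius norm, and $E\|S_n(\epsilon_1\otimes\epsilon_1)-U_1\otimes U_1\|^2\to0$.
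4. When the residuals come from a consistent estimator, $\hat\sigma^2\to\sigma_0^2\in(0,\infty)$ in probability. The number of retained components then equals a fixed $L$ with probability tending to one, and $\mu_L>\mu_{L+1}$.
5. The covariance of $U_1(t)$ and $U_1(t')$ is a function of $t-t'$ with period one, and $S_n$ maps circulant matrices to circulant matrices. The constant function $\mathbf 1$ is then an eigenfunction of $C$. Its eigenvalue $\mu_*$ satisfies $\mu_*\ge\mu_L$.

Local averaging of off-diagonal entries meets the requirements on $S_n$ (Section S1). A fixed PVE gives the truncation in Condition 4 if the total variance is estimated consistently and the threshold lies strictly between the cumulative proportions at $L-1$ and $L$. Allowing $\sigma_0^2\ne\sigma^2$ covers estimates that spread the discarded variance over the diagonal.

Fix $j$ with $\beta_j\neq0$, and consider the error in its mean level,

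$$a_n=D^{-1}\sum_{d=1}^D\{\hat\beta_j(t_d)-\beta_j(t_d)\}.$$

Under Condition 5, the constant vector is both a spline and an eigenvector of $\Sigma$. Hence OLS and true GLS give the same $a_n$, and for both $\sqrt n\,a_n\to N(0,\mu_*)$ however fast $D$ grows.

Let $Q$ project onto the orthogonal complement of $\mathrm{span}(\psi_1,\dots,\psi_L)$. Let $Q_V$ project onto the orthogonal complement of $V+\mathrm{span}(\psi_1,\dots,\psi_L)$. With independent standard normal $N_l$, put

$$g=\sum_{l>L}\frac{\sqrt{\mu_*\mu_l}}{\mu_*-\mu_l}N_l\psi_l,\qquad \xi=Q_Vg,$$

and let $\zeta$ be a copy of $U_1$ independent of $g$.

**Theorem 1 (Loss of normality and consistency)**
Assume Conditions 1–5, use the usual nugget, and let $\lambda_n\to0$ in probability. The following hold for one-step solutions and for fixed points.

(1) If $D/\sqrt n\to c\in[0,\infty)$, every consistent sequence satisfies
$$\sqrt n\,a_n\xrightarrow{\mathcal D}\langle\mathbf 1,\zeta\rangle+\frac{c\mu_*}{\sigma_0^2}\langle\xi,\zeta\rangle .$$
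The limit is normal only if $c=0$.

(2) If $D/\sqrt n\to\infty$ and $D/n\to0$, no sequence is $\sqrt n$-consistent. Every consistent sequence satisfies
$$\frac nD\,a_n\xrightarrow{\mathcal D}\frac{\mu_*}{\sigma_0^2}\langle\xi,\zeta\rangle .$$

(3) If $n/D\to c\in[0,\infty)$, no sequence is consistent. The unpenalized one-step estimator satisfies
$$a_n\xrightarrow{\mathcal D}\frac{\langle\xi,\zeta\rangle}{c\sigma_0^2/\mu_*+\|\xi\|^2}.$$

The retained eigenvalues in (3) grow like $D$ while the nugget stays bounded. Whitening therefore almost removes the retained components, and $\beta_j$ is fitted from what remains. On very dense grids, what remains of the constant function is mostly sampling error in the estimated eigenfunctions. The limit in part (3) resembles that of instrumental variables with irrelevant instruments (Phillips, 1989; Staiger & Stock, 1997).

**Theorem 2 (Threshold for selection)**
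Consider global minimizers of the one-step criterion with the usual nugget.

(1) Assume Conditions 1–4, $\sqrt n\lambda_n\to\infty$ and $\sqrt D\lambda_n\to0$. Such $\lambda_n$ exist exactly when $D=o(n)$. Then the minimizer is consistent and selects the correct predictors with probability tending to one.

(2) Assume Conditions 1–5 and $n/D\to c\in[0,\infty)$. Let $\beta_1$ be any non-zero constant and let $\beta_2=0$. Then
$$\limsup_{n\to\infty}P\big(\text{for some }\lambda\ge0,\text{ a global minimizer has }\hat\beta_1\ne0\text{ and }\hat\beta_2=0\big)<1 .$$

Part (2) concerns the whole solution path, so it applies to cross-validation and to every other choice of $\lambda$.

### 2.3 Lower bounds for working covariances

We next ask how well the retained components could be used if they were known exactly. This is a finite-sample question and needs none of Conditions 1–5. The errors need only be independent across curves with mean zero and covariance $\Sigma$, and $X$ may be any design of full column rank.

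Fix $\sigma^2,\tau>0$, $1\le L\le D-3$ and $2\le K\le D-1$. Consider all covariances

$$\Sigma=G+R+\sigma^2I,\qquad 0\preceq R\preceq\tau I,\qquad GR=0,$$

where $G\succeq0$ has rank $L$ and its non-zero eigenvalues exceed $\tau$. Thus $G$ is retained, $R$ is discarded, and $\tau$ bounds the first discarded eigenvalue. A *rule* assigns a positive definite working covariance $W$ to each $G$. It may use $\sigma^2$ and $\tau$, but not $R$ or the basis. It need not commute with $G$.

In this subsection $V$ is any $K$-dimensional subspace of $\mathbb R^D$. For $0\ne u\in V$, GLS with working covariance $W$ estimates $u^T\beta_j$ by applying weights $h_W$ to the pointwise least squares estimate of $\beta_j$. The weights are determined by

$$h_W-u\perp V,\qquad Wh_W\in V. \tag{4}$$

The variance is $h_W^T\Sigma h_W$ times a factor that depends only on $X$. OLS has $h_I=u$. Define

$$r_{\rm GLS}=\sup\frac{h_W^T\Sigma h_W}{h_\Sigma^T\Sigma h_\Sigma},\qquad r_{\rm OLS}=\sup\frac{h_W^T\Sigma h_W}{u^T\Sigma u},$$

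with suprema over $G$, $R$, $V$ and $u$.

Put $\omega^2=\sigma^2+\tau$, $\kappa=\omega^2/\sigma^2$ and $k(x)=(1+x)^2/(4x)$. For $s\ge\sigma^2$, define $b(s)=1/\cos^2\theta$, where $\theta$ is the unique root in $(0,\arccos(\sigma/\omega))$ of

$$\frac{2s}{1-\sin\theta}=\omega^2+\Big(\frac{\omega\cos\theta-\sigma}{\sin\theta}\Big)^2. \tag{5}$$

**Theorem 3 (Exact cost of truncation)**
For the rule $W=G+sI$ with $s\ge\sigma^2$,
$$r_{\rm GLS}=k\{\max(s,\omega^2)/\sigma^2\},\qquad r_{\rm OLS}=b(s).$$
In particular:

(1) The usual nugget $s=\sigma^2$ has $r_{\rm GLS}=r_{\rm OLS}=k(\kappa)$.

(2) The nugget $s=\sigma^2+\tau$ has $r_{\rm GLS}=k(\kappa)$ and $r_{\rm OLS}<4/3$, with $r_{\rm OLS}\to4/3$ as $\kappa\to\infty$.

These rules are equivariant under rotations, so the suprema are the same for each fixed $V$, including a $B$-spline space. The value $k(\kappa)$ is the classical Kantorovich bound on the loss against true GLS. Part (1) shows that the usual nugget can suffer this entire loss against no whitening at all. The examples in the proof discard an arbitrarily small proportion of the variance.

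**Theorem 4 (Lower bound for all rules)**
Every rule has $r_{\rm GLS}\ge k(\kappa)$. If a rule has $r_{\rm GLS}\le k(s/\sigma^2)$ for some $s\ge\sigma^2+\tau$, then $r_{\rm OLS}\ge b(s)$.

The rules $G+sI$ with $s\ge\sigma^2+\tau$ therefore trace the optimal trade-off between the two ratios. The usual nugget is not on this curve.

### 2.4 Oracle properties with a raised nugget

Theorems 3 and 4 suggest taking $\hat s=\hat\sigma^2+\hat\nu_{L+1}$ in (3). This choice also removes the failures of Section 2.2 for the one-step estimator.

**Theorem 5 (Sparsity and normality on every dense grid)**
Assume Conditions 1–4 and take $\hat s=\hat\sigma^2+\hat\nu_{L+1}$. Let $\sqrt D\lambda_n\to0$ and $\sqrt{nD}\lambda_n\to\infty$. With no restriction on $D/n$, the one-step global minimizer satisfies

(1) Sparsity: it selects the correct predictors with probability tending to one;

(2) Asymptotic normality: for $\beta_j\ne0$ and $u\in V$,
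$$\sqrt n\langle u,\hat\beta_j-\beta_j\rangle\xrightarrow{\mathcal D}N(0,v_L(u)),\qquad v_L(u)\le\tfrac43\langle u,Cu\rangle .$$

Moreover, $v_L(u)\to\inf\{\langle h,Ch\rangle:h-u\perp V\}$ as $L\to\infty$.

Here $\langle u,Cu\rangle$ is the limiting variance of OLS. The infimum is the Gauss–Markov bound for fully observed curves with known covariance.

## 3 Numerical illustration

Table I evaluates the formulas of Theorem 3. For a fixed error process, the first discarded eigenvalue is about $D\mu_{L+1}$, so $\kappa$ grows linearly in $D$.

**Table I.** Worst-case variance ratios.

| $\kappa=1+\tau/\sigma^2$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Against true GLS, either nugget | 1.13 | 3.03 | 25.5 | 250.5 |
| Against OLS, nugget $\sigma^2$ | 1.13 | 3.03 | 25.5 | 250.5 |
| Against OLS, nugget $\sigma^2+\tau$ | 1.05 | 1.19 | 1.28 | 1.32 |

Further protection against OLS is expensive. As $\kappa\to\infty$ with $s=m\omega^2$, equation (5) becomes $2m\sin^2\theta=1-\sin\theta$. In this limit, lowering $r_{\rm OLS}$ from $4/3$ to $9/8$ triples $r_{\rm GLS}$, and lowering it to $25/24$ multiplies $r_{\rm GLS}$ by ten.

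The error in Theorem 1(3) need not be small when little variance is discarded. Take $c=0$ and multiply all discarded eigenvalues by a factor tending to zero. The functions $\xi$ and $Q\zeta$ shrink at the same rate, and the limit law tends to that of
$$\sqrt{\mu_*}\,\frac{\langle Q_V\zeta',\zeta\rangle}{\|Q_V\zeta'\|^2},$$
where $\zeta$ and $\zeta'$ are independent copies of the original process. The factor $\sqrt{\mu_*}$ is the standard deviation of the mean level of a single error curve.

## 4 Application to non-periodic errors

Theorem 1 uses a retained eigenfunction that is exactly a spline. If no non-zero spline lies in the retained span, the $\sqrt n$ rate survives. The variance, however, can diverge as the PVE increases.

**Proposition 1 (Divergence as the PVE tends to one)**
Assume Conditions 1–4 and $V\cap\mathrm{span}(\psi_1,\dots,\psi_L)=\{0\}$. Use the unpenalized one-step estimator with the usual nugget. For $u\in V$ with $\|u\|=1$, the variable $\sqrt n\langle u,\hat\beta_j-\beta_j\rangle$ has a centred normal limit with variance at least
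$$\Big(\sum_{l>L}\langle u,\psi_l\rangle^2/\mu_l\Big)^{-1}.$$

If $u$ belongs to the reproducing kernel Hilbert space of $C$, the series converges and the bound tends to infinity with $L$.

Reaching motions share a starting point, so Brownian motion is a simple model for their errors. Here $\mu_l=\{(l-\frac12)\pi\}^{-2}$ and $\psi_l(t)=\sqrt2\sin\{(l-\frac12)\pi t\}$. No non-zero finite combination of the $\psi_l$ is a spline. The cubic $f(t)=3t-t^3$ has $\|f\|^2=68/35$, and integration by parts gives $\langle f,\psi_l\rangle^2=72\mu_l^4$. By convexity, $\sum_{l>L}(l-\frac12)^{-6}\le1/(5L^5)$. For $u=f/\|f\|$, the limiting variance is therefore at least
$$\frac{17\pi^6}{126}L^5>129L^5 .$$

The limiting variance of OLS is at most $\mu_1=4/\pi^2$. The two thresholds used by Chen et al. (2016), 0.5 and 0.99, give $L=1$ and $L=21$. The limiting variance ratios to OLS then exceed $300$ and $10^9$. These are limits as $D\to\infty$, and Theorem 3 indicates that the second is far beyond any practical grid. With the raised nugget, both limits are at most $4/3$.

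## 5 Discussion

The safety of truncated pre-whitening depends on the size of the discarded eigenvalues relative to the nugget. A PVE threshold compares them with the total variance, and so does not control this ratio on dense grids. Our results do not contradict the fixed-grid theorems of Chen et al. (2016). They show where the conclusions stop holding for the covariance estimate used in practice. The remedy needs one more eigenvalue and a rescaled tuning parameter.

Several questions remain. The asymptotic results assume Gaussian errors, an orthogonal design and fixed $p$, $K$ and $L$. We have not found the limit laws when $L$ grows with $n$. Theorems 2 and 5 concern the one-step estimator only. Theorem 4 does not cover methods that adapt to the basis or learn the discarded components, and such methods may do better.

## Supporting information

Conditions 1–4 hold in Sections S1–S3 and S5. There we work on events whose probability tends to one, and random operators converge in probability in operator norm. We write $V_D$ for the step versions of the splines. The Gram matrix of their basis converges to a non-singular limit, so function norms and coefficient norms are uniformly equivalent. The perturbation of eigenprojections follows the standard approach of Dauxois et al. (1982).

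### S1 Preliminaries

**Noise averages.** Put $z_j=n^{-1/2}\sum_ix_{ij}\epsilon_i$ and $\zeta_j=n^{-1/2}\sum_ix_{ij}U_i$. The $\zeta_j$ are independent copies of $U_1$, and $\|z_j\|=O_p(1)$. For every tight sequence $f_n$ in $L^2$, even one that depends on the data,

$$\langle f_n,z_j-\zeta_j\rangle=o_p(1). \tag{6}$$

Indeed, $z_j-\zeta_j$ is a discretization error of norm $o_p(1)$ plus a measurement error term of norm $O_p(1)$. The inner product of the latter with a fixed $f$ has variance at most $\sigma^2\|f\|^2/D$. By tightness, $f_n$ is with high probability close to a bounded subset of a fixed finite-dimensional space. This proves (6).

**The covariance estimate.** Suppose the residuals come from an estimator with errors $\delta_j\in V_D$, where $\|\delta_j\|=o_p(1)$. Their average outer product is

$$n^{-1}\sum_i\epsilon_i\otimes\epsilon_i+\sum_j\{\delta_j\otimes\delta_j-n^{-1/2}(\delta_j\otimes z_j+z_j\otimes\delta_j)\}.$$

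Let $\hat C$ be its image under $S_n$, and put $Z_n=n^{-1/2}\sum_i(U_i\otimes U_i-C)=O_p(1)$. The differences $S_n(\epsilon_i\otimes\epsilon_i)-U_i\otimes U_i$ are independent and identically distributed, with second moment tending to zero. Hence $S_n(\Sigma)\to C$ and

$$\hat C=S_n\Big(\Sigma+\sum_j\delta_j\otimes\delta_j\Big)+n^{-1/2}Z_n+o_p(n^{-1/2}). \tag{7}$$

Thus $\hat C\to C$ and $\hat\mu_l=\hat\nu_l/D\to\mu_l$. Let $\hat Q$ project onto the orthogonal complement of the leading $L$ eigenfunctions of $\hat C$. The gap $\mu_L>\mu_{L+1}$ gives $\hat Q\to Q$.

**The criterion.** Put $\eta=\hat s/D$ and

$$M=\eta\{\hat C(I-\hat Q)+\eta I\}^{-1},\qquad \|f\|_M^2=\langle f,Mf\rangle .$$

Then $f^T\hat\Sigma^{-1}f=(D/\hat s)\|f\|_M^2$ for grid vectors $f$. Also $\hat Q\preceq M\preceq I$ and $M\succeq\eta(\hat\mu_1+\eta)^{-1}I$. Let $\tilde\beta_j$ be the $M$-orthogonal projection of $\beta_j+n^{-1/2}z_j$ onto $V_D$. This is the unpenalized estimator, and

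$$\|\tilde\beta_j-\beta_j\|_M\le n^{-1/2}\|z_j\|. \tag{8}$$

Since $X^TX=nI$, criterion (2) is a constant plus $nD$ times the sum over $j$ of

$$\frac{\|f_j-\tilde\beta_j\|_M^2}{2\hat s}+p_{\lambda,\gamma}(\|B_j\|),\qquad f_j=\Phi B_j. \tag{9}$$

Write $A_j=\|\tilde\beta_j\|_M$. If zero minimizes (9) globally, comparison with $f_j=\tilde\beta_j$ gives

$$A_j\le\lambda\sqrt{\gamma\hat s}. \tag{10}$$

Suppose instead that a global minimizer has $x=\|B_j\|>0$. The $B$-splines are non-negative and sum to one, so $\|f_j\|_M\le\|f_j\|\le x$. Comparison with zero gives
$$\hat s\,p_{\lambda,\gamma}(x)\le\langle f_j,M\tilde\beta_j\rangle-\tfrac12\|f_j\|_M^2\le\min(A_jx,A_j^2/2).$$
As $p_{\lambda,\gamma}(x)\ge\frac12\min(\lambda x,\gamma\lambda^2)$, it follows that

$$\lambda\sqrt{\gamma\hat s}\le A_j\max\{1,2\sqrt{\gamma/\hat s}\}. \tag{11}$$

**An admissible smoother.** Let $S_n$ replace each entry by the mean of the off-diagonal entries in the $m\times m$ window centred on it, with indices taken modulo $D$. Here $m$ is odd, $m\to\infty$ and $m/D\to0$. This map preserves symmetric and circulant matrices. Each mean uses at least $m^2-m$ entries, and each entry is used at most $m^2$ times. Jensen's inequality gives $\|S_n\|^2\le2$.

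For a continuous path $U$, the smoothed $U\otimes U$ converges to $U\otimes U$ in the open unit square. It is bounded by $\sup U^2$, which has all moments. Given $U$, the terms involving measurement error have mean zero and variance $O\{(1+\sup U^2)/m\}$ at each entry. Dominated convergence now gives Condition 3.

### S2 Proof of Theorem 1

Let $\hat\Sigma$ come from OLS or from a consistent sequence of fixed points. Here $D\eta\to\sigma_0^2$, so $M\to Q$.

Let $F$ be the map whose columns form a basis of $\{f\in V:\langle\mathbf 1,f\rangle=0\}$. Let $F_n$ consist of the centred step versions of these columns, so that $F_n\to F$. The retained eigenfunctions are trigonometric polynomials. A trigonometric polynomial that equals an algebraic polynomial on an interval is constant, by analyticity and boundedness. Hence $QF$ is injective, and for some $c_0>0$,

$$\|\hat Qf\|\ge c_0\|f\|\quad\text{for all }f\in V_D\text{ with }\langle\mathbf 1,f\rangle=0. \tag{12}$$

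**Step 1: the projection of the constant function.** Write $\delta_j=\alpha_j\mathbf 1+\delta_j'$ with $\delta_j'\perp\mathbf 1$, and put $\Delta=\sum_j\|\delta_j'\|$. The matrix $S_n(\Sigma+\sum_j\alpha_j^2\,\mathbf 1\otimes\mathbf 1)$ is circulant. As an operator it therefore has eigenfunction $\mathbf 1$, with eigenvalue $m_n\to\mu_*$. By (7),

$$(\hat C-m_n)\mathbf 1=n^{-1/2}Z_n\mathbf 1+o_p(1)(n^{-1/2}+\Delta). \tag{13}$$

Since $\mu_*>\mu_{L+1}$, the operator $(\hat C\hat Q-m_n)^{-1}\hat Q$ exists and converges to $(CQ-\mu_*)^{-1}Q$. Applying it to (13) gives

$$\hat Q\mathbf 1=n^{-1/2}g_n+o_p(1)(n^{-1/2}+\Delta),\qquad g_n=(CQ-\mu_*)^{-1}QZ_n\mathbf 1. \tag{14}$$

Now $QZ_n\mathbf 1=n^{-1/2}\sum_i\langle U_i,\mathbf 1\rangle QU_i$, and the two factors in each term are independent. The central limit theorem in Hilbert space gives a Gaussian limit with covariance $\mu_*CQ$. So $g_n\to g$ in distribution.

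To obtain the joint limit, complete $n^{-1/2}X$ to an orthogonal matrix and use it to rotate $U_1,\dots,U_n$. The rotated curves are independent copies of $U_1$, and $Z_n$ is unchanged. The first $p$ rotated curves are the $\zeta_j$, and they contribute $O_p(n^{-1/2})$ to $Z_n$. Hence $(g_n,\zeta_1,\dots,\zeta_p)$ converges jointly to independent limits.

**Step 2: $\Delta=O_p(n^{-1/2})$.** For OLS this is immediate. Consider consistent fixed points.

If $\beta_j\ne0$, the penalty is constant near $\hat B_j$, because $\lambda_n\to0$. Stationarity then gives $\hat\beta_j=\tilde\beta_j$. If $\beta_j=0$, moving $\hat\beta_j$ towards zero cannot increase the penalty. Stationarity in that direction gives $\langle\hat\beta_j,M(\hat\beta_j-\tilde\beta_j)\rangle\le0$, so $\|\hat\beta_j\|_M\le\|\tilde\beta_j\|_M$.

In both cases, (8) yields $\|\hat Q\delta_j\|\le\|\delta_j\|_M=O_p(n^{-1/2})$. By (12) and (14),
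$$c_0\|\delta_j'\|\le\|\hat Q\delta_j\|+|\alpha_j|\,\|\hat Q\mathbf 1\|=O_p(n^{-1/2})+o_p(1)\Delta .$$
Summing over $j$ proves the claim.

**Step 3: the normal equations.** Write $M=\hat Q+\eta T_n$. Here $T_n$ is the inverse of $\hat C+\eta$ on the retained space and is zero on its complement, so $\|T_n\|=O_p(1)$. By (14),
$$T_n(\hat C+\eta)\mathbf 1=(I-\hat Q)\mathbf 1=\mathbf 1+O_p(n^{-1/2}).$$
Together with (13), this gives $T_n\mathbf 1=(m_n+\eta)^{-1}\mathbf 1+O_p(n^{-1/2})$. Put $\rho=\eta/(m_n+\eta)$, so that $D\rho\to\sigma_0^2/\mu_*$. Then

$$M\mathbf 1=\rho\mathbf 1+n^{-1/2}\{g_n+o_p(1)\},$$
$$\|\mathbf 1\|_M^2=\eta\langle\mathbf 1,T_n\mathbf 1\rangle+\|\hat Q\mathbf 1\|^2=\rho\{1+o_p(1)\}+n^{-1}\{\|g_n\|^2+o_p(1)\}.$$

Let $\Pi_n=F_n(F_n^*MF_n)^{-1}F_n^*$. It satisfies $\Pi_n\mathbf 1=0$ and converges to $\Pi=F(F^*QF)^{-1}F^*$. The operator $Q\Pi Q$ is the orthogonal projection onto $QV$, so $Q_V=Q-Q\Pi Q$.

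The function $f_0=\mathbf 1-\Pi_nM\mathbf 1$ lies in $V_D$, has mean one, and is $M$-orthogonal to the columns of $F_n$. Also $\|f_0\|_M^2=\|\mathbf 1\|_M^2-\langle M\mathbf 1,\Pi_nM\mathbf 1\rangle$. With $\xi_n=Q_Vg_n$, the two displays above give

$$Mf_0=\rho\mathbf 1+n^{-1/2}\{\xi_n+o_p(1)\},\qquad n\|f_0\|_M^2=n\rho\{1+o_p(1)\}+\|\xi_n\|^2+o_p(1). \tag{15}$$

Projecting onto $f_0$ and onto the columns of $F_n$ separately, we obtain

$$\tilde\beta_j-\beta_j=\tilde a_jf_0+n^{-1/2}\Pi_nMz_j,\qquad \tilde a_j=\frac{\langle Mf_0,z_j\rangle}{\sqrt n\,\|f_0\|_M^2}. \tag{16}$$

The mean level of this error is $\tilde a_j$. By (6) and (15),

$$\tilde a_j=\frac{\sqrt n\rho\{\langle\mathbf 1,\zeta_j\rangle+o_p(1)\}+\langle\xi_n,\zeta_j\rangle+o_p(1)}{n\rho\{1+o_p(1)\}+\|\xi_n\|^2+o_p(1)}. \tag{17}$$

**Step 4: the three regimes.** For any non-zero $f$ in the range of $Q_V$, the variable $\langle\xi,f\rangle=\langle g,f\rangle$ has positive variance. So $\xi\ne0$ almost surely. Given $\xi$, the variables $\langle\mathbf 1,\zeta\rangle$ and $\langle\xi,\zeta\rangle$ are independent centred normals, with variances $\mu_*$ and $\langle\xi,C\xi\rangle>0$. In particular, $\langle\xi,\zeta\rangle\neq0$ almost surely.

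If $D=o(n)$, then $n\rho\to\infty$ and (17) becomes
$$\tilde a_j=n^{-1/2}\{\langle\mathbf 1,\zeta_j\rangle+o_p(1)\}+\frac{D\mu_*}{n\sigma_0^2}\{\langle\xi_n,\zeta_j\rangle+o_p(1)\}.$$
If $n/D\to c<\infty$, then $n\rho\to c\sigma_0^2/\mu_*$ and $\sqrt n\rho\to0$. This gives the three stated limit laws for $\tilde a_j$.

As in Step 2, any consistent sequence of one-step solutions or fixed points has $\hat\beta_j=\tilde\beta_j$ when $\beta_j\neq0$. So $a_n=\tilde a_j$. The limits have no atom at zero, which excludes $\sqrt n$-consistency in part (2) and contradicts consistency in part (3). In part (1) with $c>0$, the limit is a mixture of centred normals with non-constant variance. Its kurtosis exceeds three, so it is not normal. ∎

### S3 Proof of Theorem 2

**Lemma 1.** Consider the one-step criterion with $\hat s=\hat\sigma^2$ or $\hat s=\hat\sigma^2+\hat\nu_{L+1}$. Suppose that $D\lambda_n^2\to0$ and that $n\hat s\lambda_n^2\to\infty$ in probability. Then the global minimizer is consistent. With probability tending to one, it equals $\tilde\beta_j$ where $\beta_j\ne0$ and zero elsewhere.

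*Proof.* In both cases $1/\hat s$ and $\eta$ are $O_p(1)$. If $\beta_j=0$, then $A_j=O_p(n^{-1/2})$ by (8). So (11) fails and $\hat\beta_j=0$.

Let $\beta_j\ne0$. The lower bound on $M$ gives $\|f\|^2\le O_p(D/\hat s)\|f\|_M^2$, uniformly in $f$. By (8),
$$\|\tilde\beta_j-\beta_j\|^2=O_p\{D/(n\hat s)\}=o_p(1).$$
Comparing a minimizer of (9) with $\tilde\beta_j$ gives $\|\hat\beta_j-\tilde\beta_j\|_M^2\le\hat s\gamma\lambda_n^2$. Hence $\|\hat\beta_j-\tilde\beta_j\|^2=O_p(D\lambda_n^2)=o_p(1)$. Thus $\hat\beta_j$ is consistent and lies where the penalty is constant, so it equals $\tilde\beta_j$. ∎

Lemma 1 proves part (1). For part (2), suppose that for some $\lambda$ a global minimizer has $\hat\beta_1\ne0$ and $\hat\beta_2=0$. Then (10) and (11) imply

$$A_2\le A_1\max\{1,2\sqrt{\gamma/\hat s}\}, \tag{18}$$

an event that does not involve $\lambda$.

Write $\beta_j=\ell_j\mathbf 1$ for $j=1,2$, with $\ell_2=0$. By (16),
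$$\tilde\beta_j=(\ell_j+\tilde a_j)f_0+\Pi_nM(\ell_j\mathbf 1+n^{-1/2}z_j),$$
and the two terms are $M$-orthogonal. Put $v=c\sigma_0^2/\mu_*+\|\xi\|^2$. Step 3 of Section S2 and (6) give, jointly for $j=1,2$,

$$nA_j^2\xrightarrow{\mathcal D}H_j=\frac{(\ell_jv+\langle\xi,\zeta_j\rangle)^2}{v}+\|Q\Pi Q(\ell_jg+\zeta_j)\|^2 .$$

Given $g$, the variables $H_1$ and $H_2$ are independent. The first is finite, and $H_2\ge\langle\xi,\zeta_2\rangle^2/v$ has unbounded support. Therefore
$$P\{H_2>\max(1,4\gamma/\sigma_0^2)H_1\}>0.$$
By the portmanteau theorem, the upper limit of the probability of (18) is less than one. ∎

### S4 Proofs of Theorems 3 and 4

Norms in this section are Euclidean.

**The root of (5).** Let $\theta_0=\arccos(\sigma/\omega)$. On $(0,\theta_0)$, the right side of (5) decreases from infinity to $\omega^2$. The left side increases, and at $\theta_0$ it is at least $2s/\cos^2\theta_0\ge2\omega^2$. So there is exactly one root. In terms of $b=1/\cos^2\theta$, equation (5) reads

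$$2s\{b+\sqrt{b(b-1)}\}=\Lambda(b),\qquad \Lambda(b)=\frac{b(\sigma^2+\omega^2)-2\sigma\omega\sqrt b}{b-1}. \tag{19}$$

For $s=\sigma^2$, take $\sin\theta=(\kappa-1)/(\kappa+1)$. Then $\theta<\theta_0$ and both sides of (5) equal $\sigma^2+\omega^2$. Hence $b(\sigma^2)=k(\kappa)$.

For $s=\omega^2$, a root with $\theta\ge\pi/6$ would make the left side at least $4\omega^2$ and the right side less than $4\omega^2$. Hence $b(\omega^2)<4/3$. As $\kappa\to\infty$, every limit point of the root solves $2\sin^2\theta=1-\sin\theta$, so $b(\omega^2)\to4/3$.

**The ratio to true GLS.** Let $\chi$ be the ratio of the largest to the smallest value of $x^T\Sigma x/x^TWx$. Wielandt's inequality with its equality case (Horn & Johnson, 2013, Section 7.4), applied to $W^{-1/2}\Sigma W^{-1/2}$, states that
$$\max_{h,w\ne0,\ h^TWw=0}\ \frac{(h^T\Sigma w)^2}{(h^T\Sigma h)(w^T\Sigma w)}=\Big(\frac{\chi-1}{\chi+1}\Big)^2 .$$
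It yields the classical identity

$$\sup_{V,u}\frac{h_W^T\Sigma h_W}{h_\Sigma^T\Sigma h_\Sigma}=k(\chi). \tag{20}$$

To check (20), put $w=h_W-h_\Sigma$, which is orthogonal to $V$. The ratio is one if $w=0$. Otherwise (4) gives $w^TWh_W=w^T\Sigma h_\Sigma=0$. So $h_\Sigma$ is the residual of $h_W$ after $\Sigma$-orthogonal projection on $w$, and the upper bound follows.

Conversely, take an extremal pair $(h,w)$ and let $h'$ be the corresponding residual. Choose $V\perp w$ containing $Wh$ and $\Sigma h'$, which is possible because $2\le K\le D-1$. Let $u$ be the projection of $h$ onto $V$. It is non-zero because $u^TWh=h^TWh>0$. Then $h_W=h$ and $h_\Sigma=h'$, and equality holds.

For any rule, take orthonormal $q_1,q_2\in\ker G$ with $q_1^TWq_1\le q_2^TWq_2$. With $R=\tau q_1q_1^T$ we get $\chi\ge\kappa$. This proves the first claim of Theorem 4.

For $W=G+sI$ we have $(\sigma^2/s)W\preceq\Sigma\preceq\max(1,\omega^2/s)W$. So $\chi\le\max(s,\omega^2)/\sigma^2$. The value $\kappa$ has just been attained, and $s/\sigma^2$ is approached with $R=0$ as the eigenvalues of $G$ grow. This proves the formula for $r_{\rm GLS}$.

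**The ratio to OLS: upper bound.** Let $W=G+sI$, $h=h_W$ and $w=u-h$. The ratio is one if $w=0$, so assume $w\neq0$. By (4), $w\perp u$ and $w^TWh=0$, so $w^TGh=s\|w\|^2$. For any $b>1$, the arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$\begin{aligned}h^TGh-b\,u^TGu&=-(b-1)h^TGh-b\,w^TGw-2b\,w^TGh\\&\le-2s\{b+\sqrt{b(b-1)}\}\|w\|^2 .\end{aligned} \tag{21}$$

Next let $T=R+\sigma^2I$. The expression $h^TTh-b\,u^TTu$ equals $\mathrm{tr}\{T(hh^T-b\,uu^T)\}$. It depends only on the compression of $T$ to the plane of $u$ and $w$, whose eigenvalues lie in $[\sigma^2,\omega^2]$. On this plane, $hh^T-b\,uu^T$ has one eigenvalue of each sign. The trace is therefore largest for a compression with eigenvalues $\sigma^2$ and $\omega^2$. In the basis $u/\|u\|$, $w/\|w\|$, such a matrix has the form

$$\begin{pmatrix}a&-f\\-f&\sigma^2+\omega^2-a\end{pmatrix},\qquad f^2=(a-\sigma^2)(\omega^2-a),\quad \sigma^2\le a\le\omega^2. \tag{22}$$

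For this matrix, with $t=\|u\|/\|w\|$,

$$\begin{aligned}\frac{h^TTh-b\,u^TTu}{\|w\|^2}&=-(b-1)at^2+2ft+\sigma^2+\omega^2-a\\&\le\frac{b(\sigma^2+\omega^2)-ba-\sigma^2\omega^2/a}{b-1}\le\Lambda(b).\end{aligned} \tag{23}$$

Both inequalities are equalities when $a=\sigma\omega/\sqrt b$ and $t=f/\{(b-1)a\}$. Take $b=b(s)$. Then (19), (21) and (23) give $h^T\Sigma h\le b(s)\,u^T\Sigma u$.

**The ratio to OLS: lower bound.** We treat together the rule $G+sI$ with $s\ge\sigma^2$, and any rule with $r_{\rm GLS}\le k(s/\sigma^2)$ and $s\ge\omega^2$.

Let $G=xP$, where $P$ is an orthogonal projection of rank $L$ and $x\to\infty$. Fix a unit vector $q_0$ in the range of $P$. Rescaling $W$ does not change $h_W$, so we may assume $q_0^TWq_0=x$.

The space $\ker P\cap(Wq_0)^\perp$ has dimension at least two. Diagonalizing the quadratic form of $W$ on it gives $q_1,q_2$ such that $q_0,q_1,q_2$ are orthonormal and $W$-orthogonal. Put $w_i=q_i^TWq_i$. For the rule $G+sI$, $w_i\to s$. For the other rules, (20) with $R=0$ gives $\chi\le s/\sigma^2$. Comparing the quotients at $q_0$ and $q_i$ then gives
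$$\sigma^4/s\le(1+\sigma^2/x)\,w_i\le s .$$
In either case $w_1$ is bounded, and $w_2\to s'\in(0,s]$ along a subsequence.

Let $b=b(s)$. Then $a=\sigma\omega/\sqrt b$ lies strictly between $\sigma^2$ and $\omega^2$. Take $f>0$ as in (22) and put $t=f/\{(b-1)a\}$. Choose $R$ supported on $\mathrm{span}(q_1,q_2)$ so that $R+\sigma^2I$ has matrix (22) there. This $R$ has rank one and eigenvalue $\tau$, and $GR=0$.

Choose $y_1,y_2>0$ with $y_1y_2=s'$ and $(b-1)y_1^2=by_2^2$. Define

$$u=tq_1+\frac{y_1+y_2}{\sqrt x}q_0,\qquad v=q_2+\frac{y_2}{\sqrt x}q_0-\frac{y_2(y_1+y_2)}{tx}q_1,\qquad h=u-\frac{u^TWv}{v^TWv}\,v .$$

Both $u$ and $Wh$ are orthogonal to $v$. Choose $V\perp v$ containing them. Then $h=h_W$ by (4).

As $x\to\infty$ along the subsequence,
$$\frac{u^TWv}{v^TWv}\to\frac{y_2(y_1+y_2)}{s'+y_2^2}=1.$$
So $(\sqrt x\,q_0^Th,\ q_1^Th,\ q_2^Th)\to(y_1,t,-1)$. By the equality case of (23),

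$$\begin{aligned}h^T\Sigma h-b\,u^T\Sigma u&\to y_1^2-b(y_1+y_2)^2+\Lambda(b)\\&=\Lambda(b)-2s'\{b+\sqrt{b(b-1)}\}.\end{aligned}$$

This limit is non-negative by (19), because $s'\le s$. Since $u^T\Sigma u\to(y_1+y_2)^2+at^2>0$, we conclude that $r_{\rm OLS}\ge b(s)$. This completes both proofs. ∎

### S5 Proofs of Theorem 5 and Proposition 1

Now let the columns of $F$ be a basis of all of $V$, with step versions $F_n$. Then
$$\sqrt n(\tilde\beta_j-\beta_j)=F_n(F_n^*MF_n)^{-1}F_n^*Mz_j.$$
Suppose that $M$ converges to a non-random $M_0$ with $F^*M_0F$ invertible. By (6), for $u\in V$,

$$\sqrt n\langle u,\tilde\beta_j-\beta_j\rangle\xrightarrow{\mathcal D}N(0,\langle h,Ch\rangle),\qquad h=M_0F(F^*M_0F)^{-1}F^*u, \tag{24}$$

and $h-u\perp V$. The limit is the same for the spline and for its step version.

*Theorem 5.* Here $\hat s/D\to\mu_{L+1}>0$, so Lemma 1 gives part (1) and reduces part (2) to $\tilde\beta_j$. Put $G=C(I-Q)$, $R=CQ$, $s=\mu_{L+1}$ and $W=G+sI$. Then $M_0=sW^{-1}$, so (24) holds and $Wh\in V$.

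With $w=u-h$, the derivation of (21) applies unchanged in $L^2$. For $b=4/3$ it gives
$$\langle h,Gh\rangle\le\tfrac43\langle u,Gu\rangle-4s\|w\|^2 .$$
The inequality $(x+y)^2\le\frac43x^2+4y^2$ and the bound $R\preceq sI$ give
$$\langle h,Rh\rangle\le\tfrac43\langle u,Ru\rangle+4s\|w\|^2 .$$
Adding the two proves $v_L(u)=\langle h,Ch\rangle\le\frac43\langle u,Cu\rangle$.

Since $Wh\in V$, the function $h$ minimizes $\langle h_0,Wh_0\rangle$ subject to $h_0-u\perp V$. Also $C\preceq W\preceq C+sI$. So every such $h_0$ satisfies
$$v_L(u)\le\langle h_0,Ch_0\rangle+\mu_{L+1}\|h_0\|^2 .$$
Letting $L\to\infty$ shows that the upper limit of $v_L(u)$ is at most the stated infimum. The reverse inequality holds because $h-u\perp V$. ∎

*Proposition 1.* Here $M_0=Q$, and $F^*QF$ is invertible by assumption. In (24), $h=Qh$ and $\langle h,u\rangle=1$. The Cauchy–Schwarz inequality gives
$$1=\Big(\sum_{l>L}\langle h,\psi_l\rangle\langle u,\psi_l\rangle\Big)^2\le\langle h,Ch\rangle\sum_{l>L}\frac{\langle u,\psi_l\rangle^2}{\mu_l},$$
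which is the stated bound. ∎
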